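\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathbb E}
\newcommand{\Sb}{\overline{\Sigma}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the existence of Optimal Finite Rate of Innovation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a nonzero pulse $\phi$ in the complex space $L^2(\R^d)$, an integer $k\ge2$ and finitely many data, we ask whether some span of $k$ arbitrary translates of $\phi$ is nearest to the data in the least squares sense. For pulses that have compact support, or a Fourier transform of moderately varying modulus, we show that two Sobolev thresholds decide the question. An optimal model exists for all data if and only if no directional derivative of $\phi$ lies in $L^2$. It exists for a dense open set of data if and only if $\phi\notin H^2$. For every pulse in $H^2$, a nonempty open set of data has no optimal model. On the line we also characterize, among all nonzero pulses in $L^2$, those for which optimal models exist for all $k$ and all data. Applications to splines and to kriging designs are given.
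\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Fix a nonzero function $\phi$ in the complex Hilbert space $\HH=L^2(\R^d)$, and write $\gamma(t)=\phi(\cdot-t)$. Signals of the form $\sum_{j=1}^kc_j\gamma(t_j)$, with free amplitudes $c_j$ and free \emph{knots} $t_j\in\R^d$, are the basic model in sampling with finite rate of innovation \cite{VMB}. They also occur in approximation by radial basis functions with free centers, and in the design of experiments for random fields. Let $\CC_k$ be the family of subspaces spanned by at most $k$ translates of $\phi$. Fitting such models to observations leads to the following problem.

\begin{prob}[Least Squares Approximation by Streams of Pulses]\label{P}
Given $F=(f_1,\dots,f_m)\in\HH^m$ and $l\ge1$, find $V_1,\dots,V_l\in\CC_k$ that minimize
\[
\sum_{r=1}^m\min_{1\le j\le l}d^2(f_r,V_j).
\]
\end{prob}

Along a minimizing sequence, knots may collide while amplitudes blow up. This is commonly excluded by a separation constraint (see e.g.\ \cite{ME}), or allowed for by adding derivatives of a smooth pulse to the model \cite{HR,dB,Br}. Our aim is to determine when the problem has a solution as it stands.

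\subsection{The Minimum Subspace Approximation Property for translates}

Following Aldroubi and Tessera \cite{AT}, a family $\CC$ of closed subspaces has the \emph{Minimum Subspace Approximation Property} (MSAP) if the problem with $l=1$ has a solution in $\CC$ for all finite data. It then has a solution for every $l$ \cite{ACM}. The property MSAP(1) asks the same for a single datum.

In \cite{AT}, a subspace $V$ is identified with the orthogonal projector $Q_V$ whose kernel is $V$, and $\CC^+$ is the set of sums of such a projector and a positive operator. Closedness of $\CC^+$ in the weak operator topology is shown to imply MSAP, and to be equivalent to it in finite dimension. In infinite dimension MSAP is characterized through contact half-spaces. Finite rate of innovation is among the motivations listed there, but the applications concern invariant subspaces, as do \cite{ACHM,BCHM}. We shall decide MSAP for $\CC_k$ in terms of the pulse, and also find out when its failure survives perturbations of the data.

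\begin{defn}
The pulse $\phi$ is \emph{admissible} if it has compact support, or if there is $C$ such that $|\hat\phi(\xi)|\le C|\hat\phi(\eta)|$ whenever $|\xi-\eta|\le1$.
\end{defn}

Derivatives are taken in the sense of distributions, and $H^s$ is the $L^2$ Sobolev space.

\begin{thm}\label{main}
Let $\phi\ne0$ be admissible, and let $k\ge2$ and $m\ge1$.
\begin{enumerate}
\item[(i)] If $\partial_v\phi\notin L^2$ for all $v\in\R^d\setminus\{0\}$, then Problem \ref{P} has a solution for all data and all $l$.
\item[(ii)] If $\partial_v\phi\in L^2$ for some $v\neq0$ but $\phi\notin H^2$, then for every $l$ it has a solution for a dense open set of data in $\HH^m$, but not for all data.
\item[(iii)] If $\phi\in H^2$ and $l=1$, then it has no solution for a nonempty open set of data in $\HH^m$. This part does not require admissibility.
\end{enumerate}
\end{thm}

For example, the B-splines of degrees $0$, $1$ and $2$ fall into the three cases in this order. So do the Mat\'ern kriging models of smoothness $1/2$, $3/2$ and $5/2$.

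In (i), compact support cannot be replaced by any rate of decay (Example \ref{decay}). On the line there is nevertheless a criterion for all pulses.

\begin{thm}\label{line}
Let $\phi\in L^2(\R)$ be nonzero. Then $\CC_k$ has MSAP for every $k$ if and only if no nonzero finite linear combination of translates of $\phi$ belongs to $H^1(\R)$.
\end{thm}

The obstruction coming from the datum $\partial_v\phi$ is classical. It underlies the theory of $\gamma$-polynomials of Hobby and Rice \cite{HR} and de Boor \cite{dB}. Existence has been studied for particular non-smooth dictionaries, such as indicators of half-spaces \cite{KKV} and covariance kernels on an interval \cite{SY}. Failure that persists under perturbation is known for real tensors \cite{dSL}, and the coalescence of least squares fits with smooth pulses is known in the literature on resolution \cite{vdB}. Generic existence is known for closed subsets of a Hilbert space \cite{St}, and for complex varieties in finite dimension \cite{QML}. Neither of these two results applies in (ii), where the model set is not closed and the knots are real. To our knowledge, the sufficiency in (i) in this generality, Theorem \ref{line} and the threshold $H^2$ are new.

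\begin{rem}
The proof of (iii) uses complex scalars. For real $\phi$, one complex datum amounts to two real ones. We do not determine the second threshold for a single real datum.
\end{rem}

\subsection{Organisation}

Section \ref{S2} characterizes MSAP, and contains the proofs of Theorem \ref{line} and Theorem \ref{main}(i). Part (ii), which is the main difficulty, is proved in Section \ref{S3}. Section \ref{S4} proves part (iii) and ends with examples.

\section{Characterization of MSAP for translates}\label{S2}

\subsection{Reformulation in terms of distributions and symbols}

We use the unitary Fourier transform on $\HH$, and put $d\mu=|\hat\phi(\xi)|^2d\xi$ and $\xi_v=v\cdot\xi$. For a compactly supported distribution $u$ let $\hat u(\xi)=u(e^{-i\xi\cdot x})$. We call $\hat u$ the \emph{symbol} of $u*\phi$. Thus $\|u*\phi\|=\|\hat u\|_{L^2(\mu)}$, both sides being possibly infinite. If $u$ is supported at the distinct points $t_j$, finite in number, then
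\begin{equation}\label{exppol}
\hat u(\xi)=\sum_jp_j(\xi)e^{-it_j\cdot\xi}
\end{equation}
with polynomials $p_j$. Their largest degree is the \emph{order} of $u$. Order zero corresponds to finite combinations of translates.

A nonzero function \eqref{exppol} vanishes only on a Lebesgue null set. So $u$ is determined by the restriction of $\hat u$ to any set of positive $\mu$-measure. In particular $u\mapsto u*\phi$ is injective, and we may speak of the order and the knots of $u*\phi$.

We write $u_n\to u$ if $u_n(\chi)\to u(\chi)$ for all $\chi\in C^\infty(\R^d)$. By the Banach--Steinhaus theorem, the symbols then converge locally uniformly.

\begin{lem}\label{limit}
Let $u_n=\sum_{j=1}^ku_{n,j}$, where $u_{n,j}$ has order at most one and is supported at a point $t_{n,j}$. Suppose that $u_n*\phi$ is bounded in $\HH$, and that each sequence $(t_{n,j})_n$ converges or tends to infinity. Let $u_n^0$ be the sum of the terms whose knots converge. Then, along a subsequence, $u_n^0$ converges to a distribution $u$ supported on the limits of these knots, $u*\phi\in\HH$, and $u_n*\phi\to u*\phi$ weakly.
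\end{lem}

\begin{proof}
Consider first distributions $u$ of the given form with knots in a fixed cube $K$. Let $|u|$ be the maximum of $|u(x^\alpha)|$ over the monomials of degree less than $2k$ in each variable. Let $I\chi$ be the tensor product Hermite interpolant of $\chi$ whose nodes in each variable are the coordinates of the $k$ knots, each counted twice. Then $u(\chi)=u(I\chi)$. Newton's formula and the usual bound for divided differences give
\[
|u(\chi)|\le C\,|u|\,\|\chi\|_{C^{2kd}(K)},
\]
with $C$ independent of the knots. Hence a sequence with $|u_n|$ bounded has a convergent subsequence, and the limit is supported on the limits of the knots.

In general, pass to a subsequence along which each difference of two knots converges or tends to infinity. Group the knots that stay at bounded distance from each other. This gives
\[
\hat u_n=\sum_be^{-iy_{n,b}\cdot\xi}\,\hat u_n^b,
\]
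where $y_{n,0}=0$, the $u_n^b$ have bounded knots, and $|y_{n,b}-y_{n,b'}|\to\infty$ for $b\ne b'$. Let $A_n=\max_b|u_n^b|$. If $A_n\to\infty$ along a subsequence, we may assume that $u_n^b/A_n\to u^b$, not all zero. On a ball $\Omega$ with $\mu(\Omega)>0$, the Riemann--Lebesgue lemma gives
\[
A_n^{-2}\int_\Omega|\hat u_n|^2d\mu\longrightarrow\sum_b\int_\Omega|\hat u^b|^2d\mu>0,
\]
which contradicts the boundedness of $u_n*\phi$.

So $A_n$ is bounded, and we may assume that every $u_n^b$ converges. Now test $u_n*\phi$ against functions whose Fourier transform has bounded support. By the Riemann--Lebesgue lemma only the term $b=0$ survives in the limit. These test functions are dense, and the result follows.
\end{proof}

We shall also apply the lemma, componentwise, to $\C^m$-valued distributions.

\subsection{A sufficient condition for MSAP}

Call $\phi$ \emph{rough} if every finitely supported $u$ with $u*\phi\in\HH$ has order zero.

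\begin{prop}\label{rough}
If $\phi$ is rough, then for every $k$ the set $\CC_k^+$ is closed and $\CC_k$ has MSAP.
\end{prop}

\begin{proof}
Given $V_n\in\CC_k$, pass to a subsequence along which each knot converges or tends to infinity. Let $V\in\CC_k$ be spanned by the translates at the finite limits. By Lemma \ref{limit} and roughness, every weak cluster point of a bounded sequence $w_n\in V_n$ lies in $V$. Therefore
\[
\liminf d(f,V_n)\ge d(f,V)\qquad\text{for all }f\in\HH.
\]
Applied to a minimizing sequence, this gives MSAP. It also shows that every weak limit of the $Q_{V_n}$ dominates $Q_V$. The weak operator topology is metrizable on bounded sets, so $\overline{\CC_k}\subset\CC_k^+$. Thus $\CC_k^+$ is the sum of the compact set $\overline{\CC_k}$ and the closed cone of positive operators, and it is closed.
\end{proof}

\subsection{Characterization of MSAP on the line}

\begin{proof}[Proof of Theorem \ref{line}]
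Suppose that a nonzero combination $f$ of $k$ translates lies in $H^1$. Then $f'$ is the limit of its difference quotients, which use $2k$ translates. Since $f'$ has order one, it lies in no member of $\CC_{2k}$. So MSAP fails.

Conversely, if MSAP fails for some $k$, then $\phi$ is not rough. Hence $L^2(\mu)$ contains a function $q=\sum_{j=0}^sb_j(\xi)\xi^j$, where $s\ge1$, the $b_j$ are finite sums of imaginary exponentials, and $b_s\not\equiv0$. The function $y=\xi b_s$ satisfies
\[
y^s+\sum_{j<s}b_jb_s^{s-1-j}y^j=b_s^{s-1}q.
\]
The $b_j$ are bounded, so $|y|\le C(1+|q|)$ and $y\in L^2(\mu)$. The combination of translates with symbol $b_s$ is therefore in $H^1$.
\end{proof}

\subsection{Characterization of MSAP in arbitrary dimension}

We need to know that singularities at different knots cannot cancel completely. For a single knot and a compactly supported pulse, the case $\eps=0$ of the next lemma is H\"ormander's inequality for the derivatives of a constant coefficient operator \cite{Ho}. The proof adapts Malgrange's division argument \cite{Ma}.

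\begin{lem}\label{local}
Let $\phi$ be admissible. Fix finitely many distinct points $t_j$, an integer $s\ge0$ and a ball in $\R^d$. Let $u$ be a distribution supported in this ball, with
\[
\hat u(z)=\sum_jq_j(z)e^{-it_j\cdot z},\qquad q_j\text{ entire}.
\]
Suppose that all derivatives of order $s+1$ of the $q_j$ are bounded by $\eps(1+|z|)$ for $|\im z|\le1$. Then
\[
\max_{j,\,|\alpha|\le s}\|\partial^\alpha q_j\|_{L^2(\mu)}\le C\big(\|u*\phi\|+\eps\|\phi\|_{H^1}\big).
\]
The constant does not depend on $u$, the $q_j$ or $\eps$, and the last term is omitted if $\eps=0$.
\end{lem}

\begin{proof}
Let $\mathcal W$ be the span of the functions $z^\alpha e^{-it_j\cdot z}$, $|\alpha|\le s$, with the norm $|q|_{\mathcal W}$ equal to the largest modulus of a coefficient. Let $\Delta$ be the unit ball of $\C^d$ if $\phi$ has compact support, and the unit ball of $\R^d$ otherwise. We claim that
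\begin{equation}\label{mal}
|q|_{\mathcal W}^2\,|\hat\phi(\xi)|^2\le C\int_\Delta|q(z)\hat\phi(\xi+z)|^2dz,\qquad q\in\mathcal W,\ \xi\in\R^d.
\end{equation}
In the second case this follows from admissibility and the equivalence of norms on $\mathcal W$.

In the first case $G=\hat\phi(\xi+\cdot)$ is entire. Given $q_0$ on the unit sphere of $\mathcal W$, choose a complex line through $0$ on which $q_0\not\equiv0$. On it choose a circle in $\Delta$, centered at $0$, that avoids the zeros of $q_0$. All $q$ near $q_0$ are uniformly bounded below on this circle. By the maximum principle, $|G(0)|$ is at most a constant times the maximum of $|qG|$ on the circle. By the mean value inequality, this is at most $C\|qG\|_{L^2(\Delta)}$. Compactness of the unit sphere gives \eqref{mal}.

Apply \eqref{mal} to
\[
q^\xi(z)=\sum_je^{-it_j\cdot(\xi+z)}\sum_{|\alpha|\le s}\partial^\alpha q_j(\xi)\frac{z^\alpha}{\alpha!},
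\]
which differs from $\hat u(\xi+z)$ by at most $C\eps(1+|\xi|)$ on $\Delta$. Integration in $\xi$ bounds $\|\partial^\alpha q_j\|^2_{L^2(\mu)}$ by
\[
C\int_\Delta\int_{\R^d}\Big(|(\hat u\hat\phi)(\xi+z)|^2+\eps^2(1+|\xi|)^2|\hat\phi(\xi+z)|^2\Big)d\xi\,dz.
\]
Plancherel's theorem finishes the proof. When $z$ is complex, we use that $e^{x\cdot\im z}$ and its gradient are uniformly bounded on the supports of $\phi$ and $u*\phi$.
\end{proof}

Taking $\eps=0$, we see that admissible pulses have the following property.
\begin{equation}\label{sep}
\text{If a function \eqref{exppol} lies in $L^2(\mu)$, then so does every $\partial^\alpha p_j$.}
\end{equation}
It also holds when $d\ge2$ and $|\hat\phi|$ is radial. Indeed, let $s$ be the order of $u\neq0$ and let $p_j^{[s]}$ be the homogeneous part of degree $s$ of $p_j$. Fourier transforms of smooth densities on the unit sphere vanish at infinity, so
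\[
\lim_{R\to\infty}R^{-2s}\int_{|\omega|=1}|\hat u(R\omega)|^2d\omega=\sum_j\int_{|\omega|=1}|p_j^{[s]}(\omega)|^2d\omega>0.
\]
Thus $\hat u\in L^2(\mu)$ forces $\phi\in H^s$, which gives \eqref{sep}.

\begin{thm}\label{first}
Let $\phi\ne0$ be admissible, or let $d\ge2$ and $|\hat\phi|$ be radial and nonzero. For each $k\ge2$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\CC_k$ has MSAP(1);
\item[(b)] $\CC_k$ has MSAP;
\item[(c)] $\CC_k^+$ is closed;
\item[(d)] $\partial_v\phi\notin L^2$ for all $v\in\R^d\setminus\{0\}$.
\end{enumerate}
\end{thm}

\begin{proof}
We have (c)$\Rightarrow$(b) by \cite{AT}, and (b)$\Rightarrow$(a) trivially. If $\partial_v\phi\in L^2$ with $v\ne0$, then $\partial_v\phi$ has order one and is a limit of combinations of two translates. The infimum for this datum is zero and is not attained. So (a)$\Rightarrow$(d).

If $\phi$ is not rough, \eqref{sep} puts a polynomial of degree exactly one in $L^2(\mu)$. The real or the imaginary part of its linear term is a nonzero form $\xi_v\in L^2(\mu)$, so (d) fails. By Proposition \ref{rough}, (d)$\Rightarrow$(c).
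\end{proof}

This proves Theorem \ref{main}(i). The data $(\partial_v\phi,0,\dots,0)$ give the negative assertion in (ii), for every $l$.

\section{Existence for generic data}\label{S3}

Put
\[
\Sigma=\Sigma_k=\bigcup_{V\in\CC_k}V^m\subset\HH^m,\qquad E(F)=E_k(F)=d^2(F,\Sigma).
\]
For $l=1$, Problem \ref{P} asks for a point of $\Sigma$ nearest to $F$. By Lemma \ref{limit}, each element of the norm closure $\Sb$ has the form $u*\phi$, with $u$ finitely supported and $\C^m$-valued. Throughout this section $\phi$ is admissible.

\subsection{Absorbing sets}

\begin{defn}
A compact set $B\subset\Sb$ \emph{absorbs} an open set $U\subset\HH^m$ if $d^2(F,B)=E(F)$ for all $F\in U$. It is \emph{absorbing} if it absorbs some nonempty open set.
\end{defn}

\begin{lem}\label{baire}
Suppose that the elements of positive order of $\Sb$ are covered by countably many compact subsets of $\Sb$, none of them absorbing. Then all $F$ in a dense open set have a nearest point in $\Sigma$.
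\end{lem}

\begin{proof}
For $\mathbf t\in(\R^d)^k$ let $e(F,\mathbf t)$ be the squared error of the model with these knots. It is continuous on the open set $\mathcal O$ of tuples of distinct points, because distinct translates are linearly independent. Put
\[
E_\infty(F)=\sup_{K\subset\mathcal O\text{ compact}}\ \inf_{\mathbf t\notin K}e(F,\mathbf t).
\]
Both $\sqrt E$ and $\sqrt{E_\infty}$ are $1$-Lipschitz, so $\mathcal Z=\{E=E_\infty\}$ is closed. Outside $\mathcal Z$ the infimum is attained, by compactness. We show that $\mathcal Z$ is meager, hence nowhere dense.

The function
\[
\Phi(F)=\|F\|^2-E(F)=\sup_{w\in\Sigma}\big(2\re\la F,w\ra-\|w\|^2\big)
\]
is convex and continuous. Such a function on a Hilbert space is Fr\'echet differentiable on a dense $G_\delta$ set \cite{As}. Let $F\in\mathcal Z$ be a point of differentiability. Choose $w_n\in\Sigma$ with $\|F-w_n\|^2=E(F)+\eps_n$ and $\eps_n\to0$, whose knots leave every compact subset of $\mathcal O$. For all $Y$,
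\[
2\re\la Y,w_n\ra\le\Phi(F+Y)-\Phi(F)+\eps_n.
\]
Differentiability then forces $w_n$ to converge in norm to $g=\frac12\nabla\Phi(F)$. This $g$ is a point of $\Sb$ nearest to $F$, and by Lemma \ref{limit} it has fewer than $k$ knots.

If $g$ has order zero, we can add to it an arbitrary term without leaving $\Sigma$. So the components of $F-g$ are orthogonal to the closed span $\HH_\phi$ of all translates. The projection of $F$ onto the infinite dimensional space $\HH_\phi^m$ thus lies in the $\sigma$-compact set $\Sigma$. Such $F$ form a meager set.

Otherwise $d^2(F,B)=E(F)$ for one of the given compact sets $B$. For each $B$ this condition defines a closed set with empty interior.
\end{proof}

\subsection{Limits of higher order}

\begin{lem}\label{higher}
Let $B$ absorb $U$, let $F\in U$, and let $g\in B$ be nearest to $F$. If $g$ has order $s\ge1$, then $\phi\in H^s$.
\end{lem}

\begin{proof}
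After a translation, we may assume that the $\C^m$-valued polynomial $p$ attached to the knot $0$ of $g$ has degree $s$. By \eqref{sep}, $p\in L^2(\mu)$. Take $w_n=u_n*\phi\in\Sigma$ with $w_n\to g$, and pass to a subsequence as in Lemma \ref{limit}. Let $\nu_n$ be the part of $u_n$ whose knots tend to $0$. Multiplying $u_n^0$ by a cutoff function, we see that $\hat\nu_n\to p$ locally uniformly.

For a real $d\times d$ matrix $A$, let $Y_n(A)\in\HH^m$ have the symbol $\hat\nu_n(A^T\xi)-\hat\nu_n(\xi)$. Adding $Y_n(A)$ to $w_n$ moves the knots of $\nu_n$ by $A$. Hence $w_n+Y_n(A)\in\Sigma$, and $Y_n(A)$ is continuous in $A$.

We claim that $p(A^T\xi)\in L^2(\mu)$ for all $A$ near the identity $I$. Suppose that this fails for matrices $A_j\to I$. By Fatou's lemma, $\|Y_n(A_j)\|\to\infty$ as $n\to\infty$, for each $j$. Fix $\lambda>0$ such that the closed ball of radius $\lambda$ about $F$ lies in $U$. By the intermediate value theorem there are $n_j\to\infty$, and $A_j'$ on the segment from $I$ to $A_j$, such that $Y^j=Y_{n_j}(A_j')$ has norm $\lambda$.

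The symbols of the $Y^j$ tend to zero locally uniformly, so $Y^j\to0$ weakly. As $B$ is compact,
\[
E(F+Y^j)=d^2(F+Y^j,B)\longrightarrow E(F)+\lambda^2.
\]
On the other hand $E(F+Y^j)\le\|F-w_{n_j}\|^2\to E(F)$. This proves the claim.

The map $A\mapsto p(A^T\cdot)$ is polynomial, and the polynomials in $L^2(\mu)$ form a vector space. So the claim extends to all $A$. Take $A^T\xi=\xi_v\,y$, where $y\in\R^d$ is not a zero of the leading part of $p$. We get $|\xi_v|^s\in L^2(\mu)$ for every $v$.
\end{proof}

\subsection{Limits of order one}

In this subsection we assume that $\phi\in H^1\setminus H^2$. An element of order one has the form
\begin{equation}\label{Gamma}
\sum_{j=1}^J\big(a_j\gamma(t_j)+Z_j\nabla\gamma(t_j)\big),\quad\text{with symbol}\quad\sum_{j=1}^J(a_j-iZ_j\xi)e^{-it_j\cdot\xi}.
\end{equation}
Here the $t_j$ are distinct, $a_j\in\C^m$, $Z_j\in\C^{m\times d}$ and $(a_j,Z_j)\ne0$. Let $W_j\subset\R^d$ be spanned by the real and imaginary parts of the rows of $Z_j$, and let $\rho_j=\dim W_j$. For any basis $(v_\nu)$ of $W_j$ we have
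\begin{equation}\label{basis}
Z_j\xi=\sum_{\nu=1}^{\rho_j}b_\nu\xi_{v_\nu},\qquad b_\nu\in\C^m\text{ linearly independent over }\R.
\end{equation}

\begin{lem}\label{count}
The element \eqref{Gamma} lies in $\Sb$ if and only if $\sum_j(1+\rho_j)\le k$.
\end{lem}

\begin{proof}
For sufficiency, replace the derivatives in the directions $v_\nu$ by difference quotients. For necessity, apply Lemma \ref{limit} to an approximating sequence. Let $\nu_n$ be the part carried by the $k_j\ge1$ knots that tend to $t_j$. These knots lie in an affine subspace of dimension at most $k_j-1$, and $\nu_n$ annihilates the affine functions vanishing on it. Along a subsequence these subspaces converge to some $t_j+W$. In the limit $Z_j$ annihilates $W^\perp$, so $\rho_j\le k_j-1$.
\end{proof}

Fix $J$ and the $\rho_j$ subject to this inequality, with $\rho_1\ge1$. The parameters $(t_j,a_j,Z_j)_j$ form a smooth real manifold $M$, since real $2m\times d$ matrices of fixed rank do. Formula \eqref{Gamma} defines a continuous map $\Gamma:M\to\Sb$, injective up to relabeling of the knots.

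Let $S$ be the orthogonal projector given by restricting Fourier transforms to a ball of positive $\mu$-measure. Then $S\Gamma$ is smooth, and it is an immersion. Indeed, a tangent vector in the kernel of its differential satisfies
\[
\dot a_j-i\dot Z_j\xi-i(\dot t_j\cdot\xi)(a_j-iZ_j\xi)\equiv0\qquad\text{for each }j.
\]
If $\rho_j\ge1$, the quadratic term gives $\dot t_j=0$. If $\rho_j=0$, then $Z_j=\dot Z_j=0$ and $a_j\ne0$, so the linear term gives $\dot t_j=0$. In both cases the other components vanish as well.

The next lemma uses convex duality to express a deformed model approximately as an average of models in $\Gamma(M)$ with small variance.

\begin{lem}\label{average}
Suppose that $\Gamma(K)$ is absorbing for some compact $K\subset M$. Then there are a projector $S$ as above and a compact coordinate patch $D\subset M$, whose origin $0$ is an interior point, with the following properties.
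\begin{enumerate}
\item[(a)] The space $W_1$ of $g=\Gamma(0)$ contains a unit vector $v$ with $\xi_v^2\notin L^2(\mu)$.
\item[(b)] Let $h\mapsto w_h\in\Sb$ be continuous near $0\in\R$, with $w_0=g$ and $Sw_h$ smooth. For all small $h$ of one sign there is a probability measure on $D$, with expectation $\EE$, such that
\begin{equation}\label{key}
\EE|x|^2+\EE\|\Gamma(x)-w_h\|^2+\|\EE\,\Gamma(x)-w_h\|\le Ch^2.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
For $F_\theta=(1-\theta)F+\theta g$ and any vectors $F,g,w$, we have
\begin{equation}\label{pull}
\|F_\theta-w\|^2-\|F_\theta-g\|^2=(1-\theta)\big(\|F-w\|^2-\|F-g\|^2\big)+\theta\|w-g\|^2.
\end{equation}
So the open set absorbed by $\Gamma(K)$ contains some $F_0$ whose only nearest point in $\Sb$ is $\Gamma(x_0)$, with $x_0\in K$. Let $D$ be a small closed coordinate ball about $x_0$ on which $\Gamma$ is injective. For $F$ near $F_0$, the nearest points in $\Gamma(K)$ lie in $\Gamma(D)$, by compactness. Hence $\Gamma(D)$ absorbs an open ball about $F_0$, of radius $2\delta$ say.

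Take the frequency ball so large that $\|(I-S)F_0\|$ and $\sup_D\|(I-S)\Gamma\|$ are less than $\delta/2$, and that $\|SF_0-S\Gamma(x)\|$ attains its minimum over $D$ at an interior point $x_1$. Move $SF_0$ slightly towards $S\Gamma(x_1)$, to a point $F_1$. Since $S\Gamma$ embeds $D$, identity \eqref{pull} shows that $x_1$ is the unique minimum point of $\|F_1-S\Gamma(x)\|^2$, and that it is nondegenerate.

The set of $v$ with $\xi_v^2\in L^2(\mu)$ is algebraic, and it is proper because $\phi\notin H^2$. By a small rotation of $W_1$, we find points $x_2$ arbitrarily close to $x_1$ that satisfy (a). Let $F_2$ be $S\Gamma(x_2)$ plus the projection of $F_1-S\Gamma(x_1)$ onto the real normal space of $S\Gamma(D)$ at $S\Gamma(x_2)$. Then $SF_2=F_2$, and $x_2$ is a critical point of $\|F_2-S\Gamma(x)\|^2$. As $x_2\to x_1$ we have $F_2\to F_1$, and this function tends in $C^2$ to $\|F_1-S\Gamma(x)\|^2$. We may therefore fix $x_2$, and take it as the origin, so that $\|F_2-F_0\|<\delta/2$ and, for some $c>0$,
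\begin{equation}\label{growth}
\|F_2-S\Gamma(x)\|^2\ge\|F_2-Sg\|^2+c|x|^2\qquad(x\in D).
\end{equation}

Given the curve $w_h$, put $F^h=F_2+(I-S)w_h$. For small $h$ we have $\|F^h-F_0\|<\delta$. For a probability measure $\sigma$ on $D$ and $\|Y\|\le\delta$, let
\[
L(\sigma,Y)=\int_D\|F^h+Y-\Gamma(x)\|^2d\sigma(x)-\|F^h+Y-w_h\|^2.
\]
This is continuous and affine in each variable, and the measures $\sigma$ form a weak$^*$ compact convex set. Absorption gives $\min_\sigma L(\sigma,Y)\le0$ for each $Y$. By the minimax theorem \cite{Si}, a single $\sigma$ satisfies $L(\sigma,Y)\le0$ for all $Y$. Maximizing in $Y$ and using \eqref{growth}, we obtain
\begin{multline*}
c\,\EE|x|^2+\EE\|(I-S)(\Gamma(x)-w_h)\|^2+2\delta\|\EE\,\Gamma(x)-w_h\|\\
\le\|F_2-Sw_h\|^2-\|F_2-Sg\|^2.
\end{multline*}
The right side is smooth in $h$ and vanishes at $0$. It is thus at most $Ch^2$ on one side of $0$. Finally $\|S(\Gamma(x)-w_h)\|\le C(|x|+|h|)$, and \eqref{key} follows.
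\end{proof}

\begin{prop}\label{orderone}
No set $\Gamma(K)$ with $K\subset M$ compact is absorbing.
\end{prop}

\begin{proof}
Suppose otherwise, and take $g$ and $v$ from Lemma \ref{average}. Let $t_j$ be the knots of $g$. We split the knot $t_1$ and show that $\xi_v^2\in L^2(\mu)$, contrary to (a). Note that affine functions belong to $L^2(\mu)$.

\medskip
\noindent\emph{The case $\rho_1\ge2$.} Choose any basis of $W_1$ as in \eqref{basis}. Obtain $w_h$ from $g$ by replacing $b_1\partial_{v_1}\gamma(t_1)$ with $b_1(\gamma(t_1+hv_1)-\gamma(t_1))/h$. Then $w_h\in\Sb$, since one knot is added and one direction removed. By \eqref{key} there are $x_h$ with
\[
|x_h|+\|\Gamma(x_h)-w_h\|\le C|h|.
\]
Along a sequence $h\to0$, the quotient $x_h/h$ converges to a tangent vector. Let $y\in\R^d$ be its $t_1$-component. The symbols of $(\Gamma(x_h)-w_h)/h$ converge pointwise to a function \eqref{exppol}, which lies in $L^2(\mu)$ by Fatou's lemma. Its polynomial at $t_1$ equals $\frac12b_1\xi_{v_1}^2-\xi_yZ_1\xi$ up to an affine term.

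By \eqref{sep} and the real independence in \eqref{basis}, both $\xi_{v_1}(\xi_{v_1}-2\xi_y)$ and $\xi_{v_2}\xi_y$ lie in $L^2(\mu)$. Since
\[
\min(|\xi_{v_1}|,|\xi_{v_2}|)^2\le|\xi_{v_1}|\,|\xi_{v_1}-2\xi_y|+2|\xi_{v_2}\xi_y|,
\]
the left side is in $L^2(\mu)$ for every independent pair $v_1,v_2\in W_1$. Take $v'\in W_1$ independent of $v$. At each $\xi$, at least two of the numbers $|\xi_v|$, $|\xi_{v'}|$, $|\xi_{v+v'}|$ are $\ge|\xi_v|/2$. Hence $\xi_v^2\in L^2(\mu)$.

\medskip
\noindent\emph{The case $\rho_1=1$.} The first term of $g$ is $a_1\gamma(t_1)+b_1\partial_v\gamma(t_1)$. Obtain $w_h\in\Sb$ by replacing it with
\[
a_1\frac{\gamma(t_1+hv)+\gamma(t_1-hv)}2+b_1\frac{\gamma(t_1+hv)-\gamma(t_1-hv)}{2h}.
\]
This is even in $h$, so we may take $h>0$, and $Sw_h=Sg+O(h^2)$. Taylor's formula for the immersion $S\Gamma$, together with \eqref{key}, gives $\EE x=O(h^2)$. Thus each smooth function $\theta(x)$ with $\theta(0)=0$ has mean and mean square $O(h^2)$.

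Let $y_j(x)$ be the displacement of the $j$th knot, and write $\la z\ra=1+|z|$. On the strip $|\im z|\le1$ we have $|e^{-iy_j\cdot z}-1|\le C|x||z|$, and so
\begin{equation}\label{theta}
|\EE\,\theta\,e^{-iy_j\cdot z}|\le C_\theta h^2\la z\ra.
\end{equation}

From now on we work with one of the $m$ components, chosen so that the component $b$ of $b_1$ is nonzero. Let $a$ be the corresponding component of $a_1$. Let $G_j^x(z)=G_j^x(0)-i\zeta_j(x)\cdot z$ be the polynomial of $\Gamma(x)$ at its $j$th knot, so that $G_1^0=a-ibz_v$. The symbol of $\Gamma(x)-w_h$ is
\[
(A_1-N)e^{-it_1\cdot z}+\sum_{j\ge2}A_je^{-it_j\cdot z},
\]
where
\[
A_j=G_j^xe^{-iy_j\cdot z}-G_j^0,\qquad N=a(\cos hz_v-1)-ib\Big(\frac{\sin hz_v}h-z_v\Big).
\]
Differentiation in $z$ gives
\begin{align*}
\nabla A_j&=-i\big(\zeta_j(x)e^{-iy_j\cdot z}-\zeta_j(0)\big)-iy_jG_j^xe^{-iy_j\cdot z},\\
\nabla^2A_j&=-\big(\zeta_j\otimes y_j+y_j\otimes\zeta_j+G_j^x\,y_j\otimes y_j\big)e^{-iy_j\cdot z}.
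\end{align*}
With \eqref{theta}, we get on the strip
\[
|\nabla A_j|+|\nabla N|\le C(|x|+h)\la z\ra,\qquad|\nabla^2\EE A_j|+|\nabla^2N|\le Ch^2\la z\ra.
\]
Apply Lemma \ref{local} to $\Gamma(x)-w_h$ with $s=0$, and to $\EE\,\Gamma(x)-w_h$ with $s=1$. In view of \eqref{key},
\begin{equation}\label{two}
\EE\|A_1-N\|_{L^2(\mu)}^2\le Ch^2,\qquad\|v\cdot\nabla(\EE A_1-N)\|_{L^2(\mu)}\le Ch^2.
\end{equation}

For real $\xi$ put
\[
\Psi_h(\xi)=\frac{\EE(1-\cos y_1\cdot\xi)}{h^2}=\frac{\EE|e^{-iy_1\cdot\xi}-1|^2}{2h^2}\le C|\xi|^2.
\]
Let $\Omega\subset\R^d$ be any ball. The constants below do not depend on $\Omega$. We have $A_1=-ib\xi_v(e^{-iy_1\cdot\xi}-1)+O(|x|\la\xi\ra)$, and $N/h\to0$ uniformly on $\Omega$. So the first bound in \eqref{two} yields
\begin{equation}\label{one}
\limsup_{h\to0}\int_\Omega\xi_v^2\Psi_h\,d\mu\le C.
\end{equation}
Next, the Cauchy--Schwarz inequality gives $|\EE\,y_1e^{-iy_1\cdot\xi}|\le Ch^2(1+\sqrt{\Psi_h})$. Also $v\cdot\nabla N/h^2\to-a\xi_v+\frac i2b\xi_v^2$ uniformly on $\Omega$. The formula for $\nabla A_1$ and \eqref{theta} then give
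\[
\frac{v\cdot\nabla(\EE A_1-N)}{h^2}=-ib\Big(\frac{\EE(e^{-iy_1\cdot\xi}-1)}{h^2}+\frac{\xi_v^2}2\Big)+O\big(\la\xi\ra+|\xi_v|\sqrt{\Psi_h}\big)+o(1)
\]
on $\Omega$. The expression multiplying $-ib$ has real part $\frac12\xi_v^2-\Psi_h$. The second bound in \eqref{two}, together with \eqref{one}, yields
\begin{equation}\label{sq}
\limsup_{h\to0}\int_\Omega\big(\tfrac12\xi_v^2-\Psi_h\big)^2d\mu\le C.
\end{equation}
Finally $\frac14\xi_v^4\le(\frac12\xi_v^2-\Psi_h)^2+\xi_v^2\Psi_h$. Adding \eqref{one} and \eqref{sq} and letting $\Omega$ increase to $\R^d$, we obtain $\xi_v^2\in L^2(\mu)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(ii)}

Let $\phi\notin H^2$. By \eqref{sep}, the polynomials of any element of $\Sb$ belong to $L^2(\mu)$. For fixed degrees, an element built from such polynomials depends continuously, in norm, on them and on its knots. So for each $s\ge1$ the elements of order exactly $s$ in $\Sb$ form a countable union of compact sets.

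By Lemma \ref{higher} none of these sets is absorbing, unless $s=1$ and $\phi\in H^1$. In that case we cover the elements of order one by countably many sets $\Gamma(K)$ instead, using Lemma \ref{count}, and apply Proposition \ref{orderone}. Lemma \ref{baire} now gives the result for $l=1$.

For general $l$, the infimum in Problem \ref{P} is the minimum, over partitions of the data into at most $l$ groups, of the sum of the infima for the groups. It is attained whenever every nonempty subfamily of the data has an optimal subspace. This holds on a finite intersection of dense open sets. \qed

\section{Non-existence on an open set of data}\label{S4}

In the next two subsections $\phi$ is any nonzero function in $H^2$, so that $\gamma$ is of class $C^2$.

\subsection{Proof for two pulses}

Let $T$ be the complex span of $\gamma(0)$ and its first derivatives. We first find a unit vector $v_0$ and scalars $\alpha_0,\alpha_1$ such that
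\[
\psi=\partial_{v_0}^2\gamma(0)-\alpha_1\partial_{v_0}\gamma(0)-\alpha_0\gamma(0)\quad\text{is orthogonal to }T.
\]
Let $\eta$ be $\xi$ minus the barycenter of $\mu$. Maximize $\int\eta_v^3d\mu$ on the ellipsoid $\int\eta_v^2d\mu=1$. At a maximizer, Lagrange's condition says that some $\eta_v^2-\lambda\eta_v$ is orthogonal to all the coordinates of $\eta$. After subtraction of a constant it is orthogonal to all affine functions. This gives $\psi$, with $v_0=v/|v|$. Note that $\psi\ne0$, since it has order two.

For $\beta>0$ put
\[
g_\beta=\gamma(0)+i\beta\,\partial_{v_0}\gamma(0),\qquad F_\beta=\big(g_\beta-\tfrac12\beta^2\psi,\,0,\dots,0\big).
\]

\begin{prop}\label{twopulses}
For all small $\beta$, no $F$ with $\|F-F_\beta\|<\beta^3$ has a nearest point in $\Sigma_2$.
\end{prop}

\begin{proof}
Suppose that such $F$ have nearest points $w=(w_r)$ along a sequence $\beta\to0$. We pass to subsequences freely. We may assume that the optimal subspace has two distinct knots $t\pm hv$, with $h>0$ and $|v|=1$. Then
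\[
w_r=a_r\frac{\gamma(t+hv)+\gamma(t-hv)}2+b_r\frac{\gamma(t+hv)-\gamma(t-hv)}{2h}.
\]
Since $(g_\beta,0,\dots,0)\in\Sb_2$,
\begin{equation}\label{upper}
\|F-w\|\le\tfrac12\beta^2\|\psi\|+\beta^3.
\end{equation}

We first locate $w$. Apply Lemma \ref{limit} to the bounded sequence $(w_1-g_\beta)/\beta^2$. The part of the measure representing $w_1$ that has bounded knots then has moments
\[
M_0=1+O(\beta^2),\qquad M_1=i\beta v_0+O(\beta^2),\qquad M_2=O(\beta^2)
\]
of degrees $0$, $1$ and $2$. Since $M_1/M_0$ is not real, this part contains both knots. With $c=b_1/a_1$, we have $M_0=a_1$ and
\[
\frac{M_1}{M_0}=t+cv,\qquad\frac{M_2}{M_0}=(t+cv)\otimes(t+cv)+(h^2-c^2)\,v\otimes v.
\]
After changing the sign of $v$ if necessary, $\im c=\beta+O(\beta^2)$ and $v\to v_0$. From $h^2-c^2=O(\beta^2)$ we get first $\re c=O(\beta)$, then $h=O(\beta)$. Also $t=O(\beta)$. Assume that $\re c/\beta\to X$ and $h/\beta\to Y$. Then
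\[
M_2=\beta^2(Y^2-X^2-2iX)\,v_0\otimes v_0+o(\beta^2).
\]
By Taylor's formula for $\gamma$ and $\nabla\gamma$, the projection of $f_1-w_1$ onto $T^\perp$ is
\[
-\tfrac12\beta^2(1+Y^2-X^2-2iX)\psi+o(\beta^2).
\]
Now $|1+Y^2-X^2-2iX|^2=1+2X^2+2Y^2+(X^2-Y^2)^2$. So \eqref{upper} forces $X=Y=0$, and leaves only $o(\beta^2)$ for the projection onto $T$. In summary,
\begin{equation}\label{where}
h=o(\beta),\quad a_1\to1,\quad|b_1|\sim\beta,\quad f_1-w_1=-\tfrac12\beta^2\psi+o(\beta^2).
\end{equation}
For $r\ge2$, the vector $w_r$ is a projection of $f_r=O(\beta^3)$. The two vectors multiplying $a_r$ and $b_r$ have independent limits, so $a_r,b_r=O(\beta^3)$.

We now construct a better competitor. For $s$ uniformly distributed in $[-h,h]$, define $z(s)\in\Sb_2$ by
\[
z_r(s)=(a_r-s\alpha_0b_r)\gamma(t+sv)+(b_r-sa_r-s\alpha_1b_r)\partial_v\gamma(t+sv).
\]
The mean of $\partial_v\gamma(t+sv)$ is exactly the difference quotient in $w_r$, so no third derivative is needed. Taylor's formula gives
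\begin{align*}
w_r-\EE z_r&=a_rh^2\big(\tfrac23\partial_{v_0}^2\gamma(0)+o(1)\big)+O(|b_r|h^2),\\
z_r(s)-z_r(0)&=b_rs\big(\psi+o(1)\big)+O(|a_r|h^2).
\end{align*}
Using \eqref{where} and $\la\psi,\partial_{v_0}^2\gamma(0)\ra=\|\psi\|^2$, we obtain
\begin{align*}
\EE\|F-z(s)\|^2&\le\|F-\EE z\|^2+\EE\|z(s)-z(0)\|^2\\
&=\|F-w\|^2+\big(-\tfrac23+\tfrac13+o(1)\big)\beta^2h^2\|\psi\|^2.
\end{align*}
This is eventually less than $\|F-w\|^2=E_2(F)$, which is impossible.
\end{proof}

\subsection{Proof of Theorem \ref{main}(iii)}

Let $k>2$. Fix $\beta$ as in Proposition \ref{twopulses}, so small that $E_2(F_\beta)<\|\phi\|^2$. For $1\le j\le k-2$ let $y_{n,j}=jnv_0$, and put
\[
F^n=F_\beta+\sum_j(\gamma(y_{n,j}),0,\dots,0).
\]
If data with a nearest point in $\Sigma_k$ were dense, there would be $\tilde F^n=F^n+o(1)$ with nearest points $w^n\in\Sigma_k$. The residuals $R^n=\tilde F^n-w^n$ satisfy $\limsup\|R^n\|^2\le E_2(F_\beta)$. Pass to a subsequence along which Lemma \ref{limit} applies to $w^n$ and to each of its translates by $-y_{n,j}$.

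For each $j$, some knot stays at bounded distance from $y_{n,j}$. Otherwise the translated residuals would tend weakly to $(\phi,0,\dots,0)$, whose norm is too large. So at most two knots stay bounded. Write the corresponding part of $w^n$ with coefficients $a_r,b_r$ as above. These converge, since the moments do, and so the weak limit $g$ of $w^n$ lies in $\Sb_2$.

Now $R^n\to F_\beta-g$ weakly, and $\|F_\beta-g\|^2\ge E_2(F_\beta)$. Hence the convergence holds in norm, and $g$ is nearest to $F_\beta$ in $\Sb_2$. By Proposition \ref{twopulses}, $g\notin\Sigma_2$. So exactly two knots stay bounded, and exactly one stays near each $y_{n,j}$.

Since $R^n$ converges in norm, its translates by $-y_{n,j}$ tend weakly to zero. By Lemma \ref{limit}, the term of $w^n$ near $y_{n,j}$ therefore equals $(\gamma(y_{n,j}),0,\dots,0)+o(1)$. Subtract these $k-2$ terms from both $\tilde F^n$ and $w^n$. The resulting data tend to $F_\beta$ and have nearest points in $\Sigma_2$. This contradicts Proposition \ref{twopulses}. \qed

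\subsection{Examples and applications}

\begin{ex}
Let $\phi$ be the indicator of any bounded measurable set of positive measure. If $\partial_v\phi$ were in $L^2$, then $\phi$ would agree almost everywhere with a continuous function on almost every line parallel to $v$, and hence vanish. So optimal models made of $k$ translates of an arbitrary bounded shape always exist.
\end{ex}

\begin{ex}
A nonzero, continuous, compactly supported function with finitely many affine pieces lies in $H^1\setminus H^2$. For the hat function and the linear finite elements in any dimension, optimal models thus exist for a dense open set of data, though not for all data when $k\ge2$. For B-splines of degree at least two, and for Gaussians, they fail to exist on an open set.
\end{ex}

\begin{ex}
Let $X(t)$ be a centered stationary random field with the Mat\'ern spectral density $(1+|\xi|^2)^{-\nu-d/2}$, $\nu>0$. Let $\hat\phi$ be the square root of this density. Then $\phi$ is admissible, and $X(t)\mapsto\gamma(t)$ extends to a unitary map from the closed complex span of the field onto $\HH$. With $l=1$, Problem \ref{P} asks for $k$ observation sites that minimize the total mean square error of linear prediction of $m$ given variables in this span.

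Here $\phi\in H^s$ exactly when $s<\nu$. For $k\ge2$, an optimal design therefore exists for all targets if and only if $\nu\le1$. It exists for a dense open set of targets if and only if $\nu\le2$.
\end{ex}

\begin{ex}\label{decay}
Take a real nonzero $\chi\in C_c^\infty(1,2)$ and positive integers $N_j\ge2^j$, and let
\[
\phi(x)=\sum_{j\ge1}N_j^{-1}2^{-j/2}e^{2\pi iN_jx}\chi(2^{-j}x).
\]
With $N_j$ large, $\phi$ decays as fast as we please. The terms have disjoint supports and their derivatives have norm at least $2\pi\|\chi\|$, so $\phi\notin H^1$. However, the $j$th term of $\phi-\phi(\cdot-1)$ has $H^1$ norm $O(2^{-j})$. By the proof of Theorem \ref{line}, $\CC_4$ does not have MSAP.
\end{ex}

\end{document}
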